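# Asymptotic covariance beyond the sandwich: replicating an *M*-estimator by Gaussian random perturbation of its total loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian random perturbation estimates the sandwich covariance of an *M*-estimator from the losses of the individual observations. We ask what can be learned by perturbing the total loss alone. We assume a fixed dimension, a smooth population loss, a moment bound, and a local Gaussian limit consisting of a linear part and a rough self-similar part. The observations need not be independent. The asymptotic covariance is then a sandwich plus a second matrix, which is the entire covariance for cube root estimators such as maximum score. We show that the total loss reveals the second matrix, but in general not the first. The method minimizes a combination of three perturbed copies of the total loss, with weights 2/3, 2/3 and −1/3. When the sandwich vanishes and the perturbation size is suitable, any fixed number of these minimizers are asymptotically independent copies of the estimator, centered at the true parameter. This gives covariance estimates and confidence intervals with no resampling, sample splitting or Hessian estimation. If the convergence rate is polynomial and the rough part is nonzero, the rate need not be known.

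*Keywords:* Covariance matrix estimation; Cube root asymptotics; Gaussian random perturbation; *M*-estimators

## 1. Introduction

An *M*-estimator $\hat\theta$ minimizes a random function $\mathcal L(\theta)$, which we call the total loss. Most often $\mathcal L$ is an average of $N$ individual losses. If these are smooth and independent, then $\hat\theta$ is typically asymptotically normal, with a covariance of the sandwich form $\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}$.

Zhou et al. (2022) estimate both matrices by evaluating losses at Gaussian perturbations of $\hat\theta$; see Hong et al. (2015) for related finite difference methods. Their two estimators need different inputs. The estimator of $\Sigma_2$ uses only $\mathcal L$, whereas that of $\Sigma_1$ uses the loss of every independent unit. The latter may be unavailable, for example when only totals are reported or when the dependence among observations is unknown. It is therefore natural to ask how much of the asymptotic covariance can be recovered from $\mathcal L$ alone.

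At first sight the answer is none. For the loss $\theta^2/2-X\theta$, the total depends on the data only through the sample mean. However, many *M*-estimators have no sandwich covariance. Discontinuous losses, as in mode estimation (Chernoff, 1964) and maximum score (Manski, 1975), lead to cube root rates and nonnormal limits (Kim and Pollard, 1990). The ordinary bootstrap then fails (Abrevaya and Huang, 2005). Remedies include subsampling (Delgado et al., 2001; Seo and Otsu, 2018), the numerical bootstrap (Hong and Li, 2020), a bootstrap reshaped with an estimated Hessian (Cattaneo et al., 2020), and sample splitting (Kuchibhotla et al., 2024). All of them need the individual observations, and enough knowledge of their dependence to resample or split them. For monotone trends under long memory, Bagchi et al. (2016) use limit laws indexed by the memory parameter.

We show that the total loss suffices for such estimators. Draw two small Gaussian vectors $\delta_1$ and $\delta_2$, and minimize
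$$\tfrac23\mathcal L(\theta+\delta_1)+\tfrac23\mathcal L(\theta+\delta_2)-\tfrac13\mathcal L(\theta+2\delta_1+2\delta_2).$$
This combination has nearly the same mean as $\mathcal L$, up to a constant. Its rough fluctuations have the same limit law as those of $\mathcal L$, but they come from other parts of the parameter space. Under the smoothness, local convergence and moment conditions of Section 2, its minimizer keeps the sandwich part of the estimation error and draws the rest afresh.

This has two consequences. First, when the sandwich part vanishes, the minimizer behaves like an estimator computed from a new sample of size $N$. Unlike a bootstrap replicate, it is centered at the true parameter. To our knowledge, such replicates have not been constructed before. Second, the opening question has a complete answer under these conditions: the total loss reveals everything except the sandwich. For independent and identically distributed (iid) data, the estimator of Zhou et al. (2022) supplies exactly the missing part.

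Several ingredients are borrowed. The shift invariance of the limiting minimizer is familiar from Groeneboom (1989), and Middleton et al. (2007) use it to measure random potentials by moving a parabola. Our independence proof rests on the disjointness of ergodic and identity systems (Furstenberg, 1967). Intervals spanned by independent estimators are studied by Kuchibhotla et al. (2024). It is also known that smoothing or averaging can improve on the cube root rate (Horowitz, 1992; Shi et al., 2018).

Section 2 develops the method and states the results. Section 3 gives three settings that satisfy the conditions, and Section 4 is a discussion. The proofs are in the Appendices.

## 2. Methodology

Subsection 2.1 constructs the replicates. Subsection 2.2 selects the perturbation size from the data, and subsection 2.3 treats the sandwich part.

### 2.1. Asymptotic covariance from the total loss

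Let $\Theta\subset\mathbb R^p$ be compact and convex, with $p$ fixed. Fix $\varepsilon>0$, and let $\mathcal L$ be defined on the closed $4\varepsilon$-neighborhood $\Theta^+$ of $\Theta$. Put $\hat\theta=\operatorname{argmin}_\Theta\mathcal L$. Throughout, we assume that minimizers exist, that ties are broken by a fixed rule, and that the minimizers and suprema involved are measurable.

A *perturbation of size $\sigma$* is a $N(0,\sigma^2I_p)$ vector independent of the data, reset to zero if its length exceeds $\varepsilon$. For $k=1,\dots,K$, draw independent perturbations $\delta_{k1}$ and $\delta_{k2}$, and set $\delta_{k3}=2\delta_{k1}+2\delta_{k2}$. With $(a_1,a_2,a_3)=(2/3,2/3,-1/3)$, define
$$\mathcal L^{(k)}(\theta)=\sum_{j=1}^3a_j\mathcal L(\theta+\delta_{kj}),\qquad \hat\theta^{(k)}=\operatorname{argmin}_\Theta\mathcal L^{(k)}.$$
The weights satisfy
$$\sum_ja_j=1,\qquad\sum_ja_j\delta_{kj}=0,\qquad\sum_ja_j^2=1.\tag{2.1}$$
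These identities preserve, respectively, the curvature, the location of the minimum, and the variance of the rough noise. We also write $\hat\theta^{(0)}=\hat\theta$.

To state the conditions, let $r=r_N\to\infty$ be the convergence rate, and decompose
$$\mathcal L(\theta)=M(\theta)+r^{-1}Z_N^\top\theta+R_N(\theta).$$
Here $M$ is a fixed function and $Z_N$ is a random vector. The method uses neither $r$ nor this decomposition. For $\theta$ and $\theta+t/r$ in $\Theta^+$, define the local noise
$$Y_N^\theta(t)=r^2\{R_N(\theta+t/r)-R_N(\theta)\}.$$

**(C1)** $M$ has three continuous derivatives on $\Theta^+$. Its minimizer $\theta_0$ over $\Theta$ is unique and interior, and $\Sigma_2=\ddot M(\theta_0)$ is positive definite.

**(C2)** For every nonrandom sequence $\theta_N\to\theta_0$, we have $(Z_N,Y_N^{\theta_N})\to_d(Z,Y)$ in the topology of uniform convergence on compact sets. Here $Z\sim N(0,S)$ is independent of $Y$. The process $Y$ is continuous, centered and Gaussian, with $Y(0)=0$ and
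$$E\{Y(s)-Y(t)\}^2=\gamma(s-t),\qquad\gamma(t)=\int|w^\top t|^{2h}\mu(dw),$$
for some $h\in(0,1)$ and some finite measure $\mu$ on the unit sphere. Either $S$ or $\mu$ may be zero.

**(C3)** There are $q>2$ and $C<\infty$ such that, for all large $N$, all $|\theta-\theta_0|\le4\varepsilon$ and all $u\ge1$,
$$E|Z_N|^q\le C,\qquad E\sup_{|t|\le u}|Y_N^\theta(t)|^q\le Cu^q.$$

Condition (C2) is a locally uniform version of the usual local limit, in the spirit of Cattaneo et al. (2020). It concerns one location at a time. Nothing is assumed about the joint behavior of the noise at locations much more than $1/r$ apart.

Let $\tau=\operatorname{argmin}_t\{t^\top\Sigma_2t/2+Y(t)\}$ and $\Omega=\operatorname{cov}(\tau)$.

**Proposition 1.** *Under (C1)–(C3), $r^2E\{(\hat\theta-\theta_0)(\hat\theta-\theta_0)^\top\}\to\Sigma_2^{-1}S\Sigma_2^{-1}+\Omega$.*

Regular estimators have $\Omega=0$, while the classical cube root estimators have $S=0$. The perturbations must be large enough to reach new noise, yet small enough for $M$ to be nearly quadratic. This leads to the requirement
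$$r\sigma\to\infty,\qquad r\sigma^2\to0.\tag{2.2}$$
The single choice $\sigma=N^{-1/4}/\log N$ satisfies (2.2) whenever $N^{1/4+\kappa}\le r\le CN^{1/2}$ for some $\kappa>0$.

**Theorem 1.** *Assume (C1)–(C3) and (2.2). For every fixed $K$,*
$$\big\{r(\hat\theta^{(k)}-\theta_0)\big\}_{k=0}^K\to_d\big\{-\Sigma_2^{-1}Z+\tau_k\big\}_{k=0}^K,$$
*where $\tau_0,\dots,\tau_K$ are independent copies of $\tau$, independent of $Z$. In particular, if $S=0$, then $\hat\theta$ and its replicates are asymptotically iid.*

**Corollary 1.** *Assume also that $S=0$ and that $c\in\mathbb R^p$ satisfies $\gamma(\Sigma_2^{-1}c)>0$. For $1\le j\le K/2$, consider the interval from the $j$th smallest to the $j$th largest of $c^\top\hat\theta^{(1)},\dots,c^\top\hat\theta^{(K)}$. It covers $c^\top\theta_0$ with probability tending to $1-2^{1-K}\sum_{i=0}^{j-1}\binom Ki$.*

Thus the range of six replicates has limiting coverage 96.9%. To estimate the covariance, define
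$$\bar\theta=K^{-1}\sum_{k=1}^K\hat\theta^{(k)},\qquad\hat\Omega=(K-1)^{-1}\sum_{k=1}^K(\hat\theta^{(k)}-\bar\theta)(\hat\theta^{(k)}-\bar\theta)^\top.$$

**Theorem 2.** *Assume (C1)–(C3) and (2.2). As $\min\{N,K\}\to\infty$, we have $r^2\hat\Omega\to\Omega$ in $L_1$. If $S=0$, then also $r(\bar\theta-\theta_0)\to0$ in $L_2$.*

**Remark.** No relation between $K$ and $N$ is required, and the replicates can be computed in parallel. Three terms are the fewest possible in (2.1), because $a_1+a_2=a_1^2+a_2^2=1$ forces one weight to vanish.

### 2.2. Perturbation size with an unknown rate

Under long memory, $r$ may be an arbitrarily small power of $N$. The size $\sigma$ can then be selected from the total loss. Let $\sigma_j=2^{-j}/\log N$ for $j=0,\dots,N$. At each size in turn, compute $\hat\Omega$ from $K_0$ replicates and call it $\hat\Omega_j$. Let $\hat\sigma$ be the first $\sigma_j$ with
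$$\operatorname{tr}(\hat\Omega_j)>\sigma_j^3,$$
or the last size if there is none.

**Theorem 3.** *Assume (C1)–(C3) with $\mu\ne0$, and $N^\kappa\le r\le N^{1/\kappa}$ for some $\kappa>0$. If $K_0\to\infty$, then $\log(r^{2/3}\hat\sigma)=O_p(1)$. With new perturbations of size $\hat\sigma$, Theorem 1 and Corollary 1 remain valid, and the limits in Theorem 2 hold in probability.*

### 2.3. The sandwich part

We next show that the total loss cannot also deliver the sandwich. Let $\xi\sim N(0,S')$ be independent of $\mathcal L$, with $S'\neq0$. For $b\in\mathbb R^p$, put
$$\mathcal L_b(\theta)=\mathcal L(\theta)+b^\top\theta,\qquad\mathcal L_b'(\theta)=\mathcal L_b(\theta)+r^{-1}\xi^\top\theta.$$
If $\mathcal L_b$ satisfies (C1)–(C3), then so does $\mathcal L_b'$, with the same $\Sigma_2$ and $\Omega$ but with $S$ increased by $S'$. If $\mathcal L$ is an average of iid losses, then so is $\mathcal L_b'$: add $\xi_i^\top\theta$ to the $i$th loss, with independent $\xi_i\sim N(b,NS'/r^2)$.

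**Theorem 4.** *Let $\hat v_N$ be any statistic, possibly randomized, computed from the whole total loss function. Suppose that $\hat v_N(\mathcal L_b)\to_pv(b)$ and $\hat v_N(\mathcal L_b')\to_pv'(b)$, with nonrandom limits, for every $b$ in a nonempty open set $B$. Then $v=v'$ almost everywhere on $B$. Hence, if $\mathcal L_b$ satisfies (C1)–(C3) for all $b\in B$, no such statistic is consistent for the sandwich part throughout both families.*

Individual losses remove this obstacle. Suppose that $\mathcal L(\theta)=N^{-1}\sum_i\ell(X_i,\theta)$ with iid $X_i$. For further perturbations $\delta_1,\dots,\delta_K$ of size $\sigma$, let $W_{ik}=\ell(X_i,\hat\theta+\delta_k)-\ell(X_i,\hat\theta)$. With $A(\delta)=\delta\delta^\top-|\delta|^2I_p/(p+2)$, the estimators of Zhou et al. (2022) are
$$\hat\Sigma_1=\frac1{2\sigma^4NK}\sum_{k,i}W_{ik}^2A(\delta_k),\qquad\hat\Sigma_2=\frac1{\sigma^4NK}\sum_{k,i}W_{ik}A(\delta_k).$$

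**(C4)** We have $r^2=O(N)$ and $\ell(x,\theta)=M(\theta)+\psi(x)^\top\theta+\rho(x,\theta)$, where $\psi$ and $\rho$ have mean zero, $Z_N=rN^{-1}\sum_i\psi(X_i)$, and $R_N=N^{-1}\sum_i\rho(X_i,\cdot)$. The law of $X_i$ and the functions $\psi$ and $\rho$ may depend on $N$.

**Theorem 5.** *Assume iid observations, (C1)–(C4) and (2.2). As $\min\{N,K\}\to\infty$, we have $\hat\Sigma_2\to_p\Sigma_2$ and $r^2N^{-1}\hat\Sigma_1\to_pS$. Consequently,*
$$r^2\big(N^{-1}\hat\Sigma_2^{-1}\hat\Sigma_1\hat\Sigma_2^{-1}+\hat\Omega\big)\to_p\Sigma_2^{-1}S\Sigma_2^{-1}+\Omega.$$

The estimator in parentheses does not involve $r$. The user therefore need not know whether the problem is regular.

## 3. Examples

Appendix F verifies (C2) and (C3) in the following three settings. In the first two, the observations are iid, $M(\theta)=E\ell(X,\theta)$ is assumed to satisfy (C1), and (C4) holds. In all three, (C1)–(C3) also hold for $\mathcal L_b$ when $b$ is small, so Theorem 4 applies.

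**Setting 1** *(Smooth or kinked losses).* Let $\ell(x,\cdot)$ be Lipschitz on $\Theta^+$, with a constant that has a finite fourth moment. For each fixed $\theta$, suppose that $\ell(X,\cdot)$ is almost surely continuously differentiable near $\theta$. Quantile regression with a continuous response is an example. Then $r=N^{1/2}$, $S=\operatorname{cov}\{\dot\ell(X,\theta_0)\}$ and $\mu=0$.

**Setting 2** *(Maximum score, possibly with hidden clusters).* Let $X=(\omega,U,V)$ and $\ell(X,\theta)=\omega I(U\le V^\top\theta)$, where $\omega$ and $V$ are bounded. Suppose that $U$ has a continuous and uniformly bounded conditional density $f(\cdot\mid\omega,V)$. Then $r=N^{1/3}$, $S=0$, $h=1/2$ and
$$\gamma(t)=E\{\omega^2f(V^\top\theta_0\mid\omega,V)|V^\top t|\}.$$

By Theorem 5, the perturbation sandwich is here $o_p(r^{-2})$, and all of the covariance comes from $\hat\Omega$. Estimators from six disjoint subsamples of equal size would also give the 96.9% interval of Corollary 1. Its limiting length would be larger by the factor $6^{1/3}\approx1.82$.

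Each $X_i$ may also represent a cluster of bounded size whose members share $(U,V)$, with $\omega$ the sum of their weights. The total loss can be computed without the cluster labels, up to an irrelevant constant factor. The replicates therefore account for within-cluster correlation even if the clusters are unobserved.

**Setting 3** *(Level crossing under long memory).* We observe $y_i=g(i/N)+e_i$ for $1\le i\le N$. Here $g$ has two continuous derivatives, $g'>0$, and $g(\theta_0)=0$ at an interior point of $\Theta$, with $\Theta^+\subset(0,1)$. The errors are centered, stationary and Gaussian, and $s^2(n)=\operatorname{var}(e_1+\dots+e_n)$ is regularly varying with index $2h\in(0,2)$.

Take $\mathcal L(\theta)=N^{-1}\sum_{i\le N\theta}y_i$ and $M(\theta)=\int_0^\theta g$. Then $S=0$, $Y$ is fractional Brownian motion, and $r=N^{(1-h)/(2-h)+o(1)}$. Theorem 3 gives a consistent variance estimate and intervals of known limiting coverage. Neither $h$ nor the slowly varying factor has to be estimated.

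## 4. Discussion

Under (C1)–(C3), the asymptotic covariance of an *M*-estimator has two parts. The sandwich comes from a single linear fluctuation, which the total loss confounds with the unknown parameter. The other part comes from rough fluctuations, which are renewed as the parameter moves. Gaussian perturbation can therefore sample them repeatedly from one dataset.

The results have limitations. Each replicate costs one minimization, as in the bootstrap, and we assume one more derivative of $M$ than Cattaneo et al. (2020). The theory is asymptotic, and no simulations are reported. Corollary 1 needs $S=0$, which strong dependence can destroy even for maximum score; see Chiang and Rafi (2026). Two questions are left open: how fast $K$ may grow before the replicates cease to be jointly independent, and how to treat non-Gaussian local limits.

## Appendix

Appendix A contains three lemmas. Appendices B–E prove the results of Section 2, and Appendix F treats the examples. The constant $C$ may change from line to line, and VW refers to van der Vaart and Wellner (1996). Define the shift $(T_sy)(t)=y(s+t)-y(s)$. It preserves the law of $Y$, and $Y_N^{\theta+s/r}=T_sY_N^\theta$.

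### Appendix A. Three useful lemmas

**Lemma 1.** *Let $Y$ be as in (C2), and write $\tau=\tau(Y)$.*

*(i) For each $z$, the function $t^\top\Sigma_2t/2+z^\top t+Y(t)$ almost surely has a unique minimizer, namely $s+\tau(T_sY)$ with $s=-\Sigma_2^{-1}z$. Also, $\tau$ and $-\tau$ have the same law.*

*(ii) There is $u\in\mathbb R^p$ such that $T_u$ is mixing for the law of $Y$.*

*(iii) If $\gamma(\Sigma_2^{-1}c)>0$, then $c^\top\tau$ has no atoms.*

**Proof.** We first prove (i). Self-similarity gives $E\sup_{|t|\le2^n}|Y(t)|=C2^{nh}$. Hence $\sum_n2^{-n}\sup_{|t|\le2^n}|Y(t)|$ is finite almost surely. Thus $Y(t)=o(|t|)$ at infinity, and minimizers exist.

The minimum value is concave in $z$, and every minimizer is a supergradient of it. So the minimizer is unique for almost every $z$. Substituting $t=s+t'$ turns the function into $t'^\top\Sigma_2t'/2+(T_sY)(t')$ plus a constant. The probability of uniqueness therefore does not depend on $z$, and it equals one by Fubini's theorem. Symmetry holds because $Y(-\cdot)$ has the law of $Y$.

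We next prove (ii). By Fubini's theorem, some $u$ satisfies $\mu\{w:w^\top u=0\}=0$. We have
$$2\operatorname{cov}\{(T_{nu}Y)(s),Y(t)\}=\gamma(nu+s)-\gamma(nu)-\gamma(nu+s-t)+\gamma(nu-t).$$
Write the right side as an integral against $\mu$. The integrand is twice a covariance of increments of fractional Brownian motion, so it is bounded by $2|s|^h|t|^h$. It tends to zero when $w^\top u\ne0$, since the second derivative of $|x|^{2h}$ vanishes at infinity. The covariance therefore tends to zero. As $Y$ is Gaussian, this proves mixing for bounded continuous functions of finitely many coordinates, and these are dense in $L_2$.

For (iii) we combine shifts with the Cameron–Martin theorem, as do Cattaneo et al. (2025). Put $v=\Sigma_2^{-1}c$ and $z=\int ww^\top v\,\mu(dw)$, so that $v^\top z>0$. Fix $L$, and let $\chi$ be smooth and compactly supported, with $\chi(x)=x$ on $[-L,L]$. The function $F(t)=\int(w^\top v)\chi(w^\top t)\mu(dw)$ equals $z^\top t$ for $|t|\le L$. For a constant $c_h>0$, the spectral representation gives
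$$\operatorname{var}\Big\{\sum_l\beta_lY(t_l)\Big\}=c_h\iint\Big|\sum_l\beta_l(e^{ixw^\top t_l}-1)\Big|^2|x|^{-1-2h}dx\,\mu(dw).$$
Fourier inversion of $\chi$ and the Cauchy–Schwarz inequality bound $|\sum_l\beta_lF(t_l)|^2$ by a constant times this variance. Thus $F$ belongs to the Cameron–Martin space of $Y$.

It follows that, on the ball $|t|\le L$, the law of $Y(t)+\eta z^\top t$ tends to that of $Y$ in total variation as $\eta\to0$. Since $L$ is arbitrary, (i) shows that the law of $c^\top\tau-\eta v^\top z$ tends to that of $c^\top\tau$ in total variation. An atom of mass $m$ would then force infinitely many atoms of mass at least $m/2$, which is impossible. ∎

**Lemma 2.** *Assume (C1) and (C3), and fix $q'\in(2,q)$. For all large $N$ and all $\sigma\ge0$,*
$$\{E|\hat\theta^{(k)}-\theta_0|^{q'}\}^{1/q'}\le C(r^{-1}+\sigma^2).$$
*The case $\sigma=0$ covers $\hat\theta$.*

**Proof.** Let $d=|\delta_{k1}|+|\delta_{k2}|$. By (2.1) and Taylor's theorem, $|\sum_ja_j\dot M(\theta+\delta_{kj})-\dot M(\theta)|\le Cd^2$ on $\Theta$. Hence
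$$\begin{aligned}r^2\{\mathcal L^{(k)}(\theta_0+t/r)-\mathcal L^{(k)}(\theta_0)\}={}&r^2\{M(\theta_0+t/r)-M(\theta_0)\}+Z_N^\top t\\&+\sum_ja_jY_N^{\theta_0+\delta_{kj}}(t)+e(t),\end{aligned}\tag{A.1}$$
where $|e(t)|\le C_1rd^2|t|$. By (C1) and compactness, the first term on the right is at least $c_1|t|^2$ for some $c_1>0$.

The left side is nonpositive at $t^*=r(\hat\theta^{(k)}-\theta_0)$. Let $u\ge u_0=1+2C_1rd^2/c_1$. If $u<|t^*|\le2u$, then
$$c_1u^2/2\le2u|Z_N|+\sum_j\sup_{|t|\le2u}|Y_N^{\theta_0+\delta_{kj}}(t)|.$$
Given the perturbations, this event has probability at most $Cu^{-q}$, by (C3) and Markov's inequality. Summing over dyadic shells gives the same bound for the event $|t^*|>u$. Therefore $E|t^*|^{q'}\le CEu_0^{q'}\le C(1+r\sigma^2)^{q'}$. ∎

**Lemma 3.** *Assume (C2), $\sigma\to0$ and $r\sigma\to\infty$, and fix $K$. Let $J_N$ be a tight sequence of random variables such that the perturbations are independent of $J_N$ and the data jointly. Every subsequence has a further subsequence along which*
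$$\big(J_N,Z_N,Y_N^{\theta_0},\{Y_N^{\theta_0+\delta_{kj}}\}_{k,j}\big)\to_d\big(J,Z,Y_0,\{Y_{kj}\}_{k,j}\big),$$
*where the $3K$ processes $Y_{kj}$ are independent copies of $Y$, independent of $(J,Z,Y_0)$.*

**Proof.** Conditioning on $\delta_{kj}$ and applying (C2) shows that each $Y_N^{\theta_0+\delta_{kj}}$ converges in law to $Y$. The whole vector is therefore asymptotically tight. By Prohorov's theorem (VW, Theorem 1.3.9), it has subsequential limits, whose process components are continuous. It remains to prove independence.

Fix $k$. Write $Y_1,Y_2,Y_3$ for the three limits with this index, and $O$ for all other components. Adding $(s/r,s'/r)$ to $(\delta_{k1},\delta_{k2})$ changes their joint law by at most $(|s|+|s'|)/(r\sigma)+o(1)$ in total variation. This tends to zero, and shifts are continuous. So, for all $s$ and $s'$,
$$(T_sY_1,\;T_{s'}Y_2,\;T_{2s+2s'}Y_3,\;O)\overset d=(Y_1,Y_2,Y_3,O).\tag{A.2}$$

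We use the following fact. If $(TP,Q)\overset d=(P,Q)$ and $T$ is ergodic for the law of $P$, then $P$ and $Q$ are independent. Indeed, for bounded $f$ and $g$, the ergodic theorem gives
$$Ef(P)g(Q)=E\Big\{n^{-1}\sum_{i=1}^nf(T^iP)g(Q)\Big\}\to Ef(P)\,Eg(Q).$$

Take $u$ from Lemma 1(ii). Then $T_u$, $T_{-u}$ and $T_{2u}$ are mixing. Applying the fact to (A.2) with $(s,s')=(u,0)$ shows that $Y_1$ is independent of $Y_2$, and that $Y_3$ is independent of $O$.

Now take $(s,s')=(u,-u)$, which leaves $(Y_3,O)$ unchanged. The map $T_u\times T_{-u}$ is mixing for the product law of $(Y_1,Y_2)$. Hence $(Y_1,Y_2)$ is independent of $(Y_3,O)$. Thus $Y_1,Y_2,Y_3,O$ are mutually independent. Since $k$ was arbitrary, the lemma follows. ∎

### Appendix B. Proofs of Theorems 1 and 2, Proposition 1 and Corollary 1

**Step I.** Under (2.2), the error $e(t)$ in (A.1) is $o_p(1)$ uniformly on compact sets. By Lemma 3, the rescaled losses for $k=0,\dots,K$ converge jointly to
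$$t^\top\Sigma_2t/2+Z^\top t+\tilde Y_k(t),$$
where $\tilde Y_0=Y_0$ and $\tilde Y_k=\sum_ja_jY_{kj}$ for $k\ge1$. Since $Y$ is centered Gaussian and $\sum_ja_j^2=1$, the $\tilde Y_k$ are independent copies of $Y$. By Lemma 3 and (C2), they are also independent of $Z$. This law does not depend on the subsequence.

Tight minimizers converge in law when their criteria converge locally uniformly in law to a continuous process with a unique minimizer (VW, Theorem 3.2.2). Apply this to the sum of the $K+1$ criteria, each with its own argument. Lemma 2 gives tightness and Lemma 1(i) gives uniqueness. The limits are $s+\tau(T_s\tilde Y_k)$ with $s=-\Sigma_2^{-1}Z$. Given $Z$, the processes $T_s\tilde Y_k$ are again independent copies of $Y$. This proves Theorem 1.

By Lemma 2, the squared rescaled errors are uniformly integrable, so second moments converge. Since $E\tau=0$, the coordinate $k=0$ gives Proposition 1.

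For Corollary 1, the variables $c^\top\tau_k$ are symmetric and have no atoms, by Lemma 1. The number of replicates with $c^\top\hat\theta^{(k)}<c^\top\theta_0$ therefore converges to a Binomial$(K,1/2)$ variable, and ties with $c^\top\theta_0$ are asymptotically negligible. This yields the stated coverage.

**Step II.** Write $\hat\Omega^{[m]}$ and $\bar\theta^{[m]}$ for the estimators based on the first $m$ replicates. For $K\ge m\ge2$, the matrix $\hat\Omega$ is the average of the sample covariances of all subsets of $m$ replicates. Exchangeability gives
$$E\|r^2\hat\Omega-\Omega\|\le E\|r^2\hat\Omega^{[m]}-\Omega\|.$$
By Step I, the right side converges to the mean error of the sample covariance of $m$ independent copies of $\tau$. That error tends to zero as $m\to\infty$, by the $L_1$ law of large numbers. Similarly, if $S=0$, then
$$r^2E|\bar\theta-\theta_0|^2\le r^2E|\bar\theta^{[m]}-\theta_0|^2\to\operatorname{tr}(\Omega)/m.$$
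Letting $m\to\infty$ proves Theorem 2. ∎

### Appendix C. Proof of Theorem 3

For large $N$, define $j_N$ by $r^{2/3}\sigma_{j_N}\in[1,2)$. Our assumption on $r$ gives $j_N\to\infty$ and $j_N=O(\log N)$. Write $\hat\sigma=\sigma_{j_N+J_N}$. We first show that $J_N$ is tight.

Lemma 2 gives $E\operatorname{tr}(\hat\Omega_j)\le C(r^{-2}+\sigma_j^4)$. For $L\ge1$, Markov's inequality then yields
$$P(\hat\sigma\ge Lr^{-2/3})\le C\sum_{j:\,\sigma_j\ge Lr^{-2/3}}(r^{-2}\sigma_j^{-3}+\sigma_j)\le C(L^{-3}+1/\log N).$$
In the other direction, $\operatorname{tr}(\Omega)>0$ by Lemma 1(iii), because $\mu\neq0$. Choose an integer $i$ with $8^{1-i}<\operatorname{tr}(\Omega)$. The nonrandom size $\sigma_{j_N+i}$ satisfies (2.2), and $r^2\sigma_{j_N+i}^3<8^{1-i}$. By Theorem 2, $P(J_N\le i)\to1$. This proves tightness.

Generate the new perturbations from standard normal vectors independent of everything else. On the event $J_N=i$, they coincide with perturbations of the nonrandom size $\sigma_{j_N+i}$, which satisfies (2.2) for every fixed $i$. The limits in Theorem 2 therefore hold in probability.

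Finally, pass to a subsequence along which $(J_N,Z_N,Y_N^{\theta_0})$ converges. Apply Lemma 3 with this $J_N$, followed by Step I of Appendix B. For bounded continuous $F$ and each $i$, we obtain
$$E\big[I(J_N=i)F(\{r(\hat\theta^{(k)}-\theta_0)\}_k)\big]\to E\big[I(J=i)F(\{-\Sigma_2^{-1}Z+\tau_k\}_k)\big],$$
where $\tau_1,\dots,\tau_K$ are independent of $(J,Z,\tau_0)$. Tightness allows summation over $i$. This gives the conclusion of Theorem 1, and hence that of Corollary 1. ∎

### Appendix D. Proof of Theorem 4

Draw $b$ from any density $\pi$ on $B$, independently of $\mathcal L$ and $\xi$. Translation is continuous in $L_1$, so the total variation distance between $b$ and $b+\xi/r$ tends to zero. Since $\mathcal L_b'=\mathcal L_{b+\xi/r}$, the same holds for $\hat v_N(\mathcal L_b)$ and $\hat v_N(\mathcal L_b')$. For each coordinate $l$, dominated convergence gives
$$\int\pi(b)\arctan v_l(b)\,db=\int\pi(b)\arctan v_l'(b)\,db.$$
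As $\pi$ is arbitrary, $v=v'$ almost everywhere. The two sandwich parts differ by $\Sigma_2^{-1}S'\Sigma_2^{-1}\ne0$, which proves the last assertion. ∎

### Appendix E. Proof of Theorem 5

Put $\lambda=r\sigma\to\infty$ and $\hat t=r(\hat\theta-\theta_0)=O_p(1)$. Write $Y_N=Y_N^{\theta_0}=\sum_iy_i$, where
$$y_i(t)=r^2N^{-1}\{\rho(X_i,\theta_0+t/r)-\rho(X_i,\theta_0)\}.$$
Let $D(t)=Y_N(t)^2+\sum_iy_i(t)^2$, taken to be zero where it is undefined. The $y_i$ are independent and centered, so $ED(t)=2EY_N(t)^2$. Write a perturbation as $\sigma\zeta$, and let $E^*$ denote expectation over $\zeta$ given the data.

**Step I.** We show that
$$E^*\big[|\zeta|^2\lambda^{-2}\{D(\hat t+\lambda\zeta)+D(\hat t)\}\big]=o_p(1).\tag{E.1}$$
Fix $L\ge1$. By (C2) and the uniform integrability in (C3), we have $E\sup_{|t|\le L}Y_N^\theta(t)^2\to CL^{2h}$, uniformly for $\theta$ in any shrinking neighborhood of $\theta_0$. For fixed $z$, cut the segment from $0$ to $\lambda z$ into $\lceil\lambda|z|/L\rceil$ equal pieces. Minkowski's inequality gives
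$$\limsup_N\lambda^{-2}EY_N(\lambda z)^2\le C|z|^2L^{2h-2}.$$
Since $L$ is arbitrary, $\lambda^{-2}ED(\lambda z)\to0$. By (C3), this quantity is also at most $C(1+|z|^2)$.

On the event $|\hat t|\le\lambda$, a comparison of Gaussian densities gives
$$E^*\{|\zeta|^2\lambda^{-2}D(\hat t+\lambda\zeta)\}\le C\int\lambda^{-2}D(\lambda z)e^{-|z|^2/4}dz.$$
The mean of the right side tends to zero by dominated convergence. Next, with independent random signs $\epsilon_i$, symmetrization (VW, Lemma 2.3.6) gives
$$E\sup_{|t|\le L}\sum_iy_i(t)^2\le E\sup_{|t|\le L}\Big\{\sum_i\epsilon_iy_i(t)\Big\}^2\le4E\sup_{|t|\le L}Y_N(t)^2.$$
Thus $D(\hat t)=O_p(1)$, and (E.1) follows.

**Step II.** Call $e(\zeta)$ negligible if $E^*\{|\zeta|^2|e(\zeta)|\}=o_p(1)$. Let $m(\zeta)=M(\hat\theta+\sigma\zeta)-M(\hat\theta)$. Since $\dot M(\hat\theta)=O_p(1/r)$, we have, uniformly in $\zeta$,
$$\sigma^{-2}m(\zeta)=\zeta^\top\Sigma_2\zeta/2+o_p(1)(1+|\zeta|^3).$$
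Moreover,
$$\sigma^{-2}\{\mathcal L(\hat\theta+\sigma\zeta)-\mathcal L(\hat\theta)\}=\sigma^{-2}m(\zeta)+\lambda^{-1}Z_N^\top\zeta+\lambda^{-2}\{Y_N(\hat t+\lambda\zeta)-Y_N(\hat t)\}.$$
By (E.1), this equals $\zeta^\top\Sigma_2\zeta/2$ plus a negligible term.

Similarly, $r^2N^{-1}\hat\Sigma_1$ is the average of $|\Delta(\zeta_k)|^2A(\zeta_k)/2$ over $k$, where $\Delta(\zeta)\in\mathbb R^N$ has entries
$$\Delta_i(\zeta)=\frac{r\,m(\zeta)}{N\sigma}+\frac rN\psi(X_i)^\top\zeta+\frac{y_i(\hat t+\lambda\zeta)-y_i(\hat t)}\lambda.$$
The first and third vectors have negligible squared norms, by $r^2=O(N)$ and (E.1) respectively. The second has squared norm $\zeta^\top S_N\zeta$, where $S_N=r^2N^{-2}\sum_i\psi(X_i)\psi(X_i)^\top$.

We have $Z_N\to_dN(0,S)$, and $\operatorname{cov}(Z_N)\to S$ by (C3). Feller's converse then gives Lindeberg's condition, and hence convergence of the sum of squares, in every direction with positive limiting variance. In the other directions the sum of squares tends to zero in mean. Thus $S_N\to_pS$. By the Cauchy–Schwarz inequality, $|\Delta(\zeta)|^2$ equals $\zeta^\top S\zeta$ plus a negligible term.

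Since $\|A(\zeta)\|\le C|\zeta|^2$, the conditional Markov inequality shows that negligible terms contribute $o_p(1)$ to the averages over $k$. For standard normal $\zeta$ and symmetric $H$, we have $E\{(\zeta^\top H\zeta)A(\zeta)\}=2H$ (Zhou et al., 2022, Lemma 1). Resetting long perturbations changes this by $o(1)$. Chebyshev's inequality now gives the first two limits, and Theorem 2 gives the last. ∎

### Appendix F. Verification of Settings 1–3

Write $\mathbb G_Nf=N^{-1/2}\sum_i\{f(X_i)-Ef(X_i)\}$. For a class with envelope $F$ and bounded uniform entropy integral, VW (Theorem 2.14.1) gives
$$E\sup_f|\mathbb G_Nf|^4\le CE\Big\{N^{-1}\sum_iF^2(X_i)\Big\}^2\le C\{(EF^2)^2+N^{-1}EF^4\}.\tag{F.1}$$

*Setting 1.* Take $\psi=\dot\ell(\cdot,\theta_0)$, which has mean $\dot M(\theta_0)=0$. Then
$$Y_N^\theta(t)=\mathbb G_N[r\{\rho(\cdot,\theta+t/r)-\rho(\cdot,\theta)\}].$$
For $|t|\le u$, this class is Lipschitz in $t$ and has envelope $u\Lambda(x)$, where $\Lambda(x)$ is the Lipschitz constant of $\rho(x,\cdot)$ on the parameters involved. So (F.1) gives the bound $Cu^4E\Lambda^4$, which proves (C3). On shrinking neighborhoods of $\theta_0$, we have $\Lambda\to0$ almost surely, and $E\Lambda^4\to0$ by dominated convergence. Together with the central limit theorem for $Z_N$, this proves (C2) with $Y=0$.

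*Setting 2.* Take $\psi=0$. Then $Y_N^\theta(t)=\mathbb G_Nf_t$, where
$$f_t=N^{1/6}\omega\big[I\{U\le V^\top(\theta+t/r)\}-I(U\le V^\top\theta)\big].$$
These functions form a VC-subgraph class of bounded index. For $|t|\le u$, an envelope is $F=CN^{1/6}I(|U-V^\top\theta|\le Cu/r)$. Both $EF^2$ and $N^{-1}EF^4$ are at most $Cu$, so (F.1) proves (C3).

Furthermore, $\sup F=o(N^{1/2})$, $Ef_t\to0$ and $E(f_s-f_t)^2\le C|s-t|$. As $\theta\to\theta_0$, dominated convergence gives $E(f_s-f_t)^2\to\gamma(s-t)$. These are the entropy, Lindeberg, equicontinuity and covariance conditions of the central limit theorem for changing classes (VW, Theorem 2.11.22). That theorem yields (C2).

*Setting 3.* By regular variation, there are integers $n=N^{1/(2-h)+o(1)}$ with $n^2/s(n)\sim N$. Put $r=N/n$, so that $r^2/N\sim1/s(n)\to0$, and take $Z_N=0$. With $B_j=e_1+\dots+e_j$, the Riemann sum error gives, uniformly in $\theta$ and $t$,
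$$Y_N^\theta(t)=r^2N^{-1}\{B_{\lfloor N\theta+nt\rfloor}-B_{\lfloor N\theta\rfloor}\}+O(r^2/N).$$
The increments are Gaussian, and their variances tend to $|s-t|^{2h}$.

Potter's bound gives $s^2(j)/s^2(n)\le C(j/n)^h$ for $1\le j\le n$. Hence $E|B_j/s(n)|^q\le C(j/n)^{qh/2}$, and we choose $q>2/h$. Apply Kolmogorov's criterion to the linearly interpolated partial sums. It gives tightness, and a bounded $q$th moment of the supremum over a unit interval. This proves (C2). Stationarity and Minkowski's inequality over $2\lceil u\rceil$ unit intervals prove (C3).

Finally, adding $b^\top\theta$ with small $b$ preserves (C1) and moves $\theta_0$ slightly. The arguments above apply unchanged at the new minimizer. ∎

## References

Abrevaya, J., Huang, J., 2005. On the bootstrap of the maximum score estimator. Econometrica 73, 1175–1204.

Bagchi, P., Banerjee, M., Stoev, S.A., 2016. Inference for monotone functions under short- and long-range dependence: confidence intervals and new universal limits. J. Am. Stat. Assoc. 111, 1634–1647.

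Cattaneo, M.D., Cox, G.F., Jansson, M., Nagasawa, K., 2025. Continuity of the distribution function of the argmax of a Gaussian process. arXiv:2501.13265.

Cattaneo, M.D., Jansson, M., Nagasawa, K., 2020. Bootstrap-based inference for cube root asymptotics. Econometrica 88, 2203–2219.

Chernoff, H., 1964. Estimation of the mode. Ann. Inst. Stat. Math. 16, 31–41.

Chiang, H.D., Rafi, A., 2026. Maximum score and non-smooth M-estimators with multiway dependence. arXiv:2604.10232.

Delgado, M.A., Rodríguez-Poo, J.M., Wolf, M., 2001. Subsampling inference in cube root asymptotics with an application to Manski's maximum score estimator. Econ. Lett. 73, 241–250.

Furstenberg, H., 1967. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. Math. Syst. Theory 1, 1–49.

Groeneboom, P., 1989. Brownian motion with a parabolic drift and Airy functions. Probab. Theory Relat. Fields 81, 79–109.

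Hong, H., Li, J., 2020. The numerical bootstrap. Ann. Stat. 48, 397–412.

Hong, H., Mahajan, A., Nekipelov, D., 2015. Extremum estimation and numerical derivatives. J. Econom. 188, 250–263.

Horowitz, J.L., 1992. A smoothed maximum score estimator for the binary response model. Econometrica 60, 505–531.

Kim, J., Pollard, D., 1990. Cube root asymptotics. Ann. Stat. 18, 191–219.

Kuchibhotla, A.K., Balakrishnan, S., Wasserman, L., 2024. The HulC: confidence regions from convex hulls. J. R. Stat. Soc. B 86, 586–622.

Manski, C.F., 1975. Maximum score estimation of the stochastic utility model of choice. J. Econom. 3, 205–228.

Middleton, A.A., Le Doussal, P., Wiese, K.J., 2007. Measuring functional renormalization group fixed-point functions for pinned manifolds. Phys. Rev. Lett. 98, 155701.

Seo, M.H., Otsu, T., 2018. Local M-estimation with discontinuous criterion for dependent and limited observations. Ann. Stat. 46, 344–369.

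Shi, C., Lu, W., Song, R., 2018. A massive data framework for M-estimators with cubic-rate. J. Am. Stat. Assoc. 113, 1698–1709.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Zhou, J., Lan, W., Wang, H., 2022. Asymptotic covariance estimation by Gaussian random perturbation. Comput. Stat. Data Anal. 171, 107459.
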